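\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\title{On the Optimizer Independence of the Spectral Bias\\ of ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral bias of shallow ReLU networks is usually derived from the eigenvalues of the mass matrix. That argument covers gradient descent but not ADAM. We ask whether \emph{any} optimizer that updates each weight from the history of its own partial derivative can remove the bias. For one-dimensional inputs and fixed inner weights, the answer is no. The best such optimizer fits a random square wave with $K$ jumps in order $K$ steps when the weights have logarithmically many bits, and in order $\sqrt K$ steps when its rules are Lipschitz and the arithmetic is exact, both up to logarithmic factors. The cause is a limit on the information that reaches each neuron, and it singles out the ReLU and its leaky variants. For every other activation that rapidly approaches affine asymptotes, including tanh, softplus and GELU, one gradient step with suitable inner weights and signed per-neuron learning rates fits all labels. We also show that ReLU networks can fit band-limited targets in a number of steps independent of the frequency, and that any fixed amount of white noise makes this impossible.
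\end{abstract}

\section{Introduction}

Neural networks tend to fit the smooth part of a target long before its oscillatory part \cite{rahaman,xu}. Hong, Siegel, Tan and Xu \cite{hong} explained this for shallow networks on an interval through the finite element mass matrix. For the ReLU, the eigenvalue at frequency $K$ is about $K^{-4}$ times the largest one, so gradient descent with a stable step size needs about $K^4$ steps. For a suitably scaled Hat function all eigenvalues are comparable.

The theory in \cite{hong} concerns gradient descent with a single learning rate, while nearly all of its experiments use ADAM \cite{adam}. This is a real gap. Once the neurons have their own time-dependent or adaptive learning rates, the error is no longer obtained by applying a polynomial in the mass matrix, and the eigenvalues give no lower bound. It is therefore natural to ask:
\begin{quote}
\emph{Is the spectral bias forced by the activation function, or could a better coordinatewise optimizer remove it?}
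\end{quote}
We answer this for the networks analyzed in \cite{hong}, which have one input and fixed inner weights, trained on a uniform grid of data. The answer depends on whether the graph of the activation consists of at most two straight pieces.

\medskip
\noindent\textbf{Contributions}
\begin{enumerate}
\item We prove lower bounds on the training time of ReLU networks for all coordinatewise optimizers in two models of precision. No stability or descent condition is assumed, and the width enters only through its logarithm. We match both bounds up to logarithmic factors.
\item We determine which activations with rapidly approached affine asymptotes have an optimizer-independent spectral bias. They are exactly the piecewise linear functions with at most one kink. For all others, one step suffices.
\item We show that the obstruction is different from ill-conditioning. A ReLU network can fit band-limited targets in a bounded number of steps, but after white noise is added it learns almost nothing for a nearly linear number of steps.
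\item We extend the finite precision bound to trained inner weights. Fast training then requires the kinks to cross many data points.
\end{enumerate}

\section{Related Work}

The mass matrix analysis of \cite{hong} has been extended to nonuniform biases and higher dimensions by Zhang, Zhao, Zhong and Zhou \cite{zhang}, who also prove lower bounds for the nonlinear gradient flow. Sharp spectra on spheres are obtained in \cite{liu}, and other activations are studied in \cite{sahs,macia}. Velikanov and Yarotsky \cite{velikanov} give tight rates under power law spectra for gradient descent, momentum and conjugate gradients. The training methods in these works use scalar coefficients. Oracle lower bounds \cite{nemirovsky,arjevani} allow more general methods, but they take the worst case over a class of Hessians. Here the Hessian is one matrix, which the designer of the optimizer knows.

Ma, Xu and Zhang \cite{ma} observe the frequency principle for sigmoidal networks trained by conjugate gradients, L-BFGS and other methods, and ask for a mechanism that does not rely on gradient descent. The effects of momentum and preconditioning are studied in \cite{farhani,jiang}. Chng, Saratchandran and Lucey \cite{chng} find that curvature-based diagonal preconditioners improve on ADAM for Gaussian activations but not for the ReLU. We know of no earlier spectral bias lower bound that covers arbitrary per-neuron learning rate schedules, or nonlinear coordinatewise rules in general.

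Our proofs borrow several ideas. Splitting a Green's matrix into a triangular and a low rank part is basic in the theory of semiseparable matrices \cite{vandebril}. Counting transcripts comes from communication complexity \cite{yao}, and the combination of causality with a bound on information resembles the Bode-type inequalities of \cite{martins}. We use a discrete form of the forward and backward martingale decomposition of Lyons and Zheng \cite{lyons}, the bound for triangular truncation from \cite{kwapien}, and the treatment of outlying eigenvalues from \cite{axelsson}. That precision governs the power of gradient methods was shown in another setting in \cite{abbe}.

\section{Spectral Bias for General Optimizers}

Let $N\ge2$, let $x_j=j/N$ for $1\le j\le N$, and let $y\in\R^N$ be the labels. We consider networks
\begin{equation}
f(x)=\sum_{i=1}^n a_i\,\sigma(\omega_ix+b_i),
\end{equation}
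whose inner weights $\omega_i,b_i$ are arbitrary but do not depend on $y$. Put $\Psi_{ji}=\sigma(\omega_ix_j+b_i)$ and identify $f$ with the vector $\Psi a$. The gradient of the loss $\frac12|\Psi a-y|^2$ is
\begin{equation}
g=Ma-c,\qquad M=\Psi^T\Psi,\qquad c=\Psi^Ty,
\end{equation}
where $M$ is the discrete mass matrix. We write $|\cdot|$ for the Euclidean norm, $\|v\|_N^2=|v|^2/N$ for the mean square, and $\|\cdot\|$ for the spectral norm of a matrix. Superscripts count iterations. Constants $C$ depend only on $\sigma$ unless we indicate otherwise.

\subsection{Notion of Frequency}

A general optimizer can have any single target built into its rules, so frequency has to be attached to a distribution of targets. For $1\le K\le N/2$, the \emph{random square wave of frequency $K$} is the vector $y\in\{-1,1\}^N$ that starts with a uniform sign and changes sign between consecutive data points independently with probability $K/N$. It has about $K$ jumps and covariance $(1-2K/N)^{|j-k|}$. Its power spectrum is thus roughly flat up to frequencies of order $K$ and decays quadratically beyond them. The zero function has mean square error $1$.

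\subsection{Coordinatewise Optimizers}

Fix an integer $B$ with $2^B\ge\max(n,N)$. A \emph{coordinatewise optimizer} starts from a vector $a^0$ that does not depend on $y$ and sets
\begin{equation}\label{update}
a_i^{\ell+1}=U_{i,\ell}\big(g_i^0,\dots,g_i^\ell;\ \mu^0,\dots,\mu^\ell\big).
\end{equation}
The rules $U_{i,\ell}$ are defined for all real gradient histories. They may differ between neurons and steps, and they may depend on $\Psi$ and on the distribution of $y$. Each \emph{message} $\mu^\ell\in\{0,1\}^B$ is an arbitrary function of $y$ and is seen by all neurons. Messages account for line searches, gradient clipping and the tuning of hyperparameters.

One real number can encode all the labels, so some limit on precision is needed. Let $\F_B=2^{-B}\mathbb Z\cap[-2^B,2^B]$, and let $[\,\cdot\,]$ denote entrywise rounding to a nearest point of $\F_B$. We consider two types of optimizer. In both, gradients are evaluated exactly.

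\medskip
\noindent\textbf{Finite precision (F)}: The labels, the inner weights, the entries of $a^0$ and the values of the $U_{i,\ell}$ lie in $\F_B$. The rules are otherwise arbitrary.

\medskip
\noindent\textbf{Lipschitz rules (L)}: The arithmetic is exact. The numbers $y_j$, $\omega_i$, $b_i$, $a_i^0$ and $U_{i,\ell}(0;\mu)$ are at most $2^B$ in absolute value, and each rule is $2^B$-Lipschitz in the gradient history for the maximum norm.

\medskip
With rounded weights, type (F) includes gradient descent with any per-neuron schedule, momentum, sign descent, AdaGrad, ADAM and learned coordinatewise optimizers \cite{andrychowicz}. It also includes conjugate gradients and L-BFGS when their scalar coefficients are rounded and sent as messages. Exact ADAM with $\beta_1^2<\beta_2$, learning rate $\eta$ and stabilizer $\epsilon_0>0$ has Lipschitz constant $O(m\eta/\epsilon_0)$ over $m$ steps, so it is of type (L). Our lower bounds extend to random initialization and to minibatches chosen independently of $y$, by conditioning on these choices.

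\section{Analysis of Shallow Neural Networks}

\subsection{Preliminaries}

We say that $\sigma$ is of \emph{ReLU type} if it is continuous and affine on each side of some point. Examples are the ReLU, the leaky ReLU and the absolute value. For such a $\sigma$, each neuron has an index $0\le k_i\le N$ and affine functions $\lambda_i^\pm$ such that $\Psi_{ji}=\lambda_i^-(x_j)$ for $j\le k_i$ and $\Psi_{ji}=\lambda_i^+(x_j)$ for $j>k_i$. With $d_i=\lambda_i^+-\lambda_i^-$ and $r=f-y$, we have
\begin{align}
f_j&=F^-(x_j)+\sum_{i:\,k_i<j}a_i\,d_i(x_j),\qquad F^-=\sum_i a_i\lambda_i^-,\label{out}\\
g_i&=\sum_{j=1}^N r_j\lambda_i^+(x_j)-\sum_{j\le k_i}r_j\,d_i(x_j).\label{grad}
\end{align}
The first terms on the right involve only four global numbers: the two coefficients of $F^-$ and the moments $\sum r_j$ and $\sum x_jr_j$. Apart from these, a neuron reads only data to its left and affects only data to its right. The label $y_j$ can therefore influence the output $f_j$ only through those four numbers and the messages.

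To state this precisely, call $\phi:\R^N\to\R^N$ a \emph{forward predictor} if each $\phi_j(y)$ depends only on $y_1,\dots,y_{j-1}$. Call it a \emph{backward predictor} if each $\phi_j(y)$ depends only on $y_{j+1},\dots,y_N$. All proofs are in the appendix.

\begin{lemma}\label{predictor}
Let $\sigma$ be of ReLU type, and fix a network, a coordinatewise optimizer and $m\ge1$. There are a family of forward predictors and a family of backward predictors, each with at most $e^h$ members, such that for every admissible $y$ each family contains a $\phi$ with
\begin{align*}
\phi(y)&=f^m, & h&=CmB &&\text{for type (F)},\\
\|\phi(y)-f^m\|_\infty&\le 1/N, & h&=Cm^2B &&\text{for type (L)}.
\end{align*}
\end{lemma}

\subsection{Spectral Bias of ReLU Networks}

When $K\ll N$, a square wave is easy to predict from one side, by copying the neighboring label. But a forward predictor reacts just after each jump and a backward predictor just before it. Lemma \ref{predictor} forces the output to be both, and this leads to our main result.

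\begin{theorem}\label{lower}
Let $\sigma$ be of ReLU type and let $y$ be the random square wave of frequency $K$. For every network, every coordinatewise optimizer and every $m\ge1$,
\begin{equation}
\E\|f^m-y\|_N^2\ \ge\
\begin{cases}
1-CmB/K&\text{for type (F)},\\
1-Cm^2B/K&\text{for type (L)}.
\end{cases}
\end{equation}
\end{theorem}

Halving the error thus takes at least of order $K/B$ steps for type (F), and $\sqrt{K/B}$ steps for type (L). Theorem \ref{sharp} shows that both exponents are optimal.

\begin{theorem}\label{sharp}
Let $\sigma$ be the ReLU, let $y$ be as in Theorem \ref{lower}, and let $0<\epsilon\le1/2$. There is a network of width $O(K/\epsilon)$ on which each of the following reaches $\E\|f^m-y\|_N^2\le\epsilon$ without messages:
\begin{enumerate}
\item for every $B\ge C\log(N/\epsilon)$, an optimizer of type (F) with $m\le C\big(1+\frac{K\log N}{\epsilon B}\big)$;
\item an optimizer of type (L) with $B\le C\log(N/\epsilon)$ and $m\le C\sqrt{K/\epsilon}\,\log(1/\epsilon)$.
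\end{enumerate}
\end{theorem}

\subsection{Other Activation Functions}

Consider continuous activations for which there are affine functions $\sigma_\pm$ with
\begin{equation}\label{asym}
\sigma(t)=\sigma_\pm(t)+O(t^{-2})\qquad\text{as }t\to\pm\infty.
\end{equation}
This class contains the ReLU, Hat, ReLU6, tanh, logistic, Gaussian, softplus, ELU, GELU and SiLU functions.

\begin{theorem}\label{onestep}
Suppose that $\sigma$ satisfies \eqref{asym} and is not of ReLU type. For every $N$ and $0<\epsilon\le1/2$, there are a network of width at most $6N$ and real learning rates $\eta_i$ such that the single step $a^0=0$, $a_i^1=-\eta_ig_i^0$ gives
\begin{equation}
\|f^1-y\|_N\le\epsilon\|y\|_N\qquad\text{for all }y\in\R^N.
\end{equation}
The $\eta_i$ take at most six values, which depend only on $\sigma$. For labels in $\{-1,1\}$ and any $B\ge C\log(N/\epsilon)$, this method is of type (L). After rounding, it is of type (F) and satisfies $\|f^1-y\|_N\le2\epsilon$.
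\end{theorem}

By Theorems \ref{lower} and \ref{onestep}, \emph{an activation satisfying \eqref{asym} has a spectral bias that survives every choice of inner weights and coordinatewise optimizer if and only if it is of ReLU type.} For the Hat function, one-step fitting already follows from the finite element scaling of \cite{hong}. Theorem \ref{onestep} shows that localization is not needed. It applies to the softplus, which is increasing, convex and within a constant of the ReLU.

\subsection{Band-Limited Targets and Noise}

Could Theorem \ref{lower} be proved with smooth targets of the same frequency? It could not. For $0<\theta<1$, let $\mathcal T_\theta\subset\R^N$ consist of the samples of real $1$-periodic trigonometric polynomials of degree at most $\theta N/2$.

\begin{theorem}\label{band}
Consider the ReLU basis $\mathrm{ReLU}(Nx-i+1)$, $1\le i\le N$, of \cite{hong}. Let $0<\epsilon\le1/2$ and $B\ge C_\theta\log(1/\epsilon)\log N$. There is an optimizer of type (F) without messages which, after $m\le C_\theta\log(1/\epsilon)$ steps on the labels $y=[u]$, gives
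\begin{equation}
\|f^m-u\|_N\le\epsilon\,(1+\|u\|_N)\qquad\text{for all }u\in\mathcal T_\theta\text{ with }\|u\|_\infty\le N.
\end{equation}
\end{theorem}

The number of steps does not depend on $N$, although the frequencies go up to $\theta N/2$. The optimizer multiplies the gradient by $(-1)^i$, which moves the signal to a band where $M$ is well conditioned. The price is a large amplification of whatever lies near the frequency $N/2$. The next theorem shows that no optimizer of type (F) can be both this fast and robust to noise.

\begin{theorem}\label{noise}
Let $\sigma$ be of ReLU type, let $u\sim\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, and let $y=[u]$. For every network, every optimizer of type (F) and every $m\ge1$,
\begin{equation}
\E\|f^m-u\|_N^2\ \ge\ \E\|u\|_N^2-C\,\|\Sigma\|^2\|\Sigma^{-1}\|\,\frac{mB\log^2N}{N}.
\end{equation}
\end{theorem}

For example, a standard Gaussian vector in $\mathcal T_\theta$ is fitted to any fixed accuracy in $O(1)$ steps, with high probability. If we add white noise of any fixed variance $\tau^2\in(0,1]$, then $\|\Sigma\|^2\|\Sigma^{-1}\|\le4/\tau^2$. For $m=o(N/(B\log^2N))$, every optimizer of type (F) then improves on the zero function by only $o(1)$. The noise prevents the network from learning the signal as well.

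\subsection{Trained Inner Weights}

Now let each neuron update its whole triple $(a_i,\omega_i,b_i)\in\F_B^3$ as in \eqref{update}, using the messages and the history of its own three partial derivatives. To define these derivatives, assign the kink of $\sigma$ to one of its two affine branches. Call an index $j$ \emph{crossed} if some neuron uses different branches at $x_j$ at two of the times $0,\dots,m$.

\begin{theorem}\label{moving}
Let $\sigma$ be of ReLU type, let $y$ be the random square wave of frequency $K$, and let $m\ge1$. If at most $s$ indices are crossed in every run, then
\begin{equation}
\E\|f^m-y\|_N^2\ge1-C(m+s)B/K.
\end{equation}
\end{theorem}

Some restriction on crossings is necessary. In the network of Theorem \ref{band}, keep all outer weights at zero and let each neuron place its kink at five consecutive grid points in turn. The five derivatives with respect to $a_i$ determine $y_i-2y_{i-1}+y_{i-2}$ (with $y_0=y_{-1}=0$), which is the interpolating weight of neuron $i$.

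\subsection{Discussion}

The ReLU has two separate defects. Its mass matrix is ill conditioned, which accounts for the exponent $4$ of gradient descent. It also has only one kink, which limits what a neuron can learn about the labels it affects. Theorem \ref{band} shows that a coordinatewise optimizer can overcome the first defect. The second remains, and it accounts for the exponents $1$ and $1/2$.

These exponents describe the best member of each class, and ADAM itself may be much slower. The optimizers in Theorems \ref{sharp}--\ref{band} serve to locate the limits of the lower bounds. They rely on learning rates of both signs, large cancellations or digit encodings, and we do not propose them for practical use. Our model also leaves out rounding errors committed inside the evaluation of a gradient.

\section{Conclusion}

In one dimension and with fixed inner weights, no coordinatewise optimizer of type (F) or (L) removes the spectral bias of the ReLU. Among activations satisfying \eqref{asym}, only those of ReLU type have this property. Two questions remain open. One is whether a similar obstruction holds for data that fill a domain of higher dimension. The other is whether the classification changes when the optimizer is restricted to nonnegative learning rates.

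\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{predictor}}

We construct the forward family. Reversing the order of the data gives the backward one.

The \emph{transcript} $Z(y)$ of a run lists the two coefficients of $F^-$ at times $0,\dots,m$, and the two moments of $r$ and the message at times $0,\dots,m-1$. It consists of $4m+2$ real numbers and $m$ messages.

Let $z$ be any list of this form and let $y$ be any label vector. Define a simulated run $(\tilde a^\ell,\tilde f^\ell,\tilde g^\ell)$ by $\tilde a^0=a^0$ and the formulas \eqref{out}, \eqref{grad} and \eqref{update}, reading $F^-$, the moments and the messages from $z$ instead of computing them. With minibatches, the sums in \eqref{grad} and in the moments are restricted to the current batch.

Fix $z$, and suppose that each $\tilde a_i^\ell$ and each earlier gradient of neuron $i$ depends only on $y_1,\dots,y_{k_i}$. By \eqref{out}, $\tilde f_j^\ell$ depends only on $y_1,\dots,y_{j-1}$. By \eqref{grad}, $\tilde g_i^\ell$ depends only on $y_1,\dots,y_{k_i}$, and by \eqref{update} so does $\tilde a_i^{\ell+1}$. By induction, $\phi^z(y):=\tilde f^m$ is a forward predictor. If $z=Z(y)$, the simulation coincides with the true run, so $\phi^z(y)=f^m$.

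\emph{Type (F).} Let $t\mapsto\alpha_\pm t+\beta_\pm$ be the two branches of $\sigma$. After multiplication by $N^24^B$, each real entry of $Z(y)$ is an integer combination of $1,\alpha_-,\alpha_+,\beta_-,\beta_+$. The integer coefficients are at most $N^24^B\cdot Nn\cdot2\cdot4^B\le2^{9B}$ in absolute value. Each entry therefore takes at most $2^{CB}$ values, and $Z$ takes at most $e^{CmB}$ values. The corresponding $\phi^z$ form the required family.

\emph{Type (L).} All coefficients in \eqref{out} and \eqref{grad} are at most $C2^B$, each sum has at most $2^B$ terms, and the rules are $2^B$-Lipschitz. Hence there is $\Lambda=2^{CB}\ge N$ for which the following estimates hold.

First, $A_\ell=\max(1,\max_{k\le\ell}\|a^k\|_\infty)$ satisfies $A_0\le\Lambda$ and $A_{\ell+1}\le\Lambda A_\ell$. The real entries of $Z(y)$ are therefore bounded by $\Lambda A_m\le\Lambda^{m+2}$.

Second, let $z$ have the same messages as $Z(y)$, and real entries within $\delta$ of those of $Z(y)$. Then $D_\ell=\delta+\max_{k\le\ell}\|\tilde a^k-a^k\|_\infty$ satisfies $D_0=\delta$ and $D_{\ell+1}\le\Lambda D_\ell$, and
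\[
\|\phi^z(y)-f^m\|_\infty\le\Lambda D_m\le\Lambda^{m+1}\delta .
\]
Take $\delta=\Lambda^{-m-2}$, and use all $z$ whose real entries lie in $\delta\mathbb Z\cap[-\Lambda^{m+2},\Lambda^{m+2}]$. There are at most $(3\Lambda^{2m+4})^{4m+2}2^{mB}\le e^{Cm^2B}$ of them. \qed

\subsection{Proof of Theorem \ref{lower}}

We use a standard consequence of Jensen's inequality. For a family of at most $e^h$ random variables $Y_\phi$ with $\E e^{Y_\phi}\le1$,
\begin{equation}\label{max}
\E\max_\phi Y_\phi\le\log\sum_\phi\E e^{Y_\phi}\le h.
\end{equation}

Extend the square wave by one label $y_0$, so that $y_0,\dots,y_N$ is a stationary reversible Markov chain. Put $q=K/N$, $\rho=1-2q\in[0,1)$ and $v=1-\rho^2=4q(1-q)\ge2K/N$. For $1\le j\le N$ define
\[
\zeta_j=y_j-\rho y_{j-1},\qquad \zeta_j'=y_{j-1}-\rho y_j .
\]
Then
\begin{equation}\label{decomp}
v\,y_j=\zeta_j+\rho\,\zeta_j' .
\end{equation}
Given $y_0,\dots,y_{j-1}$, the variable $\zeta_j$ has mean $0$ and variance $v$. The same is true of $\zeta_j'$ given $y_j,\dots,y_N$. Both are bounded by $2$, and $\E|\zeta_j|=\E|\zeta_j'|=v$.

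Let $w$ be $f^m$ with its entries clipped to $[-1,1]$, so that $|w-y|\le|f^m-y|$. Clip the predictors of Lemma \ref{predictor} in the same way. For a clipped forward predictor $\phi$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\[
\E\big[e^{\phi_j\zeta_j/4}\,\big|\,y_0,\dots,y_{j-1}\big]\le e^{v\phi_j^2/16}.
\]
Conditioning successively, we find that $Y_\phi=\frac14\langle\phi,\zeta\rangle-\frac v{16}|\phi|^2$ satisfies $\E e^{Y_\phi}\le1$.

For each $y$, some $\phi$ in the family has $\|\phi(y)-w\|_\infty\le1/N$. Then $|\phi(y)|^2\le|w|^2+2$, and so
\[
\langle w,\zeta\rangle\le4\max_\phi Y_\phi+\frac v4\big(|w|^2+2\big)+\frac1N\sum_j|\zeta_j| .
\]
Taking expectations and using \eqref{max},
\[
\E\langle w,\zeta\rangle\le4h+\frac v4\,\E|w|^2+\frac{3v}2 .
\]
The backward family gives the same bound for $\E\langle w,\zeta'\rangle$, by conditioning in the opposite order. Since $0\le\rho\le1$, identity \eqref{decomp} yields
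\[
\E\langle w,y\rangle\le\frac{8h}v+\frac12\E|w|^2+3 .
\]
Therefore $\E|w-y|^2=N-2\E\langle w,y\rangle+\E|w|^2\ge N-16h/v-6$. Dividing by $N$ and using $Nv\ge2K$ and $N\ge2K$, we obtain
\begin{equation}\label{final}
\E\|f^m-y\|_N^2\ge1-\frac{8h+3}{K}.
\end{equation}
The values of $h$ in Lemma \ref{predictor} give the theorem. \qed

\subsection{Proof of Theorem \ref{sharp}}

Let $k=\min(N,\lceil8K/\epsilon\rceil)$ and $d=\lfloor N/k\rfloor$. Split $\{1,\dots,N\}$ into $k$ consecutive blocks of length $d$ or $d+1$. Let $\Pi$ be the orthogonal projection onto vectors that are constant on blocks. If $k=N$, then $\Pi y=y$. Otherwise, comparing each label with the first in its block gives
\[
\E\|y-\Pi y\|_N^2\le4dK/N\le4K/k\le\epsilon/2 .
\]
It thus suffices to produce a block-constant $f^m$ with $\|f^m-\Pi y\|_N\le\epsilon/2$.

For the block with first index $i$, use the three neurons
\[
\psi_{i,s}=\big(\mathrm{ReLU}(3Nx_j-3i+s)\big)_{j=1}^N,\qquad s=1,2,3 .
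\]
Let $H_i$ be the indicator vector of $\{j\ge i\}$. Then $\psi_{i,1}=\psi_{i,2}-H_i$ and $\psi_{i,3}=\psi_{i,2}+H_i$, so
\begin{equation}\label{heavi}
\tfrac12\psi_{i,1}\psi_{i,1}^T-\psi_{i,2}\psi_{i,2}^T+\tfrac12\psi_{i,3}\psi_{i,3}^T=H_iH_i^T .
\end{equation}
Both optimizers start from $a^0=0$.

\emph{Type (F).} Each neuron $e$ learns the integer $c_e=-g_e^0$, and $|c_e|\le3N^2$. The entries of $M$ are integers in $[1,9N^3]$. Let $D=64N^5$ and $p=\lfloor B/\log_2D\rfloor\ge1$. In one step, a group of at most $p$ neurons $e_1,e_2,\dots$ sets $a_{e_t}=c_{e_t}D^{t-1}\in\F_B$, while all other weights are zero. Every neuron $e$ then knows
\[
g_e+c_e=\sum_{t}M_{ee_t}c_{e_t}D^{t-1}.
\]
The digits $M_{ee_t}c_{e_t}$ are integers of absolute value less than $D/2$, so this sum determines them. As $M_{ee_t}\ne0$, it determines every $c_{e_t}$.

After $\lceil3k/p\rceil$ such steps, every neuron knows $c$. It then knows all $\langle H_i,y\rangle$, and hence the coefficients in $\Pi y=\sum_i\beta_iH_i$, which satisfy $|\beta_i|\le2$. A last step sets $a_{i,2}=-a_{i,1}=[\beta_i]$ and $a_{i,3}=0$. The output is block-constant and within $N2^{-B}\le\epsilon/2$ of $\Pi y$ in every entry. The total number of steps is $1+\lceil3k/p\rceil$, as required.

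\emph{Type (L).} Run gradient descent with learning rates $\tau_\ell/2$, $-\tau_\ell$, $\tau_\ell/2$ for the three neurons of each block. By \eqref{heavi},
\[
f^{\ell+1}-y=(I-\tau_\ell T)(f^\ell-y),\qquad T=\sum_iH_iH_i^T=EVV^TE^T .
\]
Here the columns of $E$ are the block indicators, and $V$ is the $k\times k$ lower triangular matrix of ones. The matrix $(VV^T)^{-1}$ is tridiagonal with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Its eigenvalues are $4\sin^2\frac{(2s-1)\pi}{4k+2}$ for $1\le s\le k$ \cite{yueh}. Since $dI\preceq E^TE\preceq2dI$, the nonzero eigenvalues $\nu_1\ge\dots\ge\nu_k$ of $T$ satisfy $\nu_s\asymp dk^2/s^2$ and $\nu_k\ge1/4$.

Let $s_0=\lceil\sqrt k\,\rceil$, so that $\nu_{s_0}/\nu_k\le Ck$. A Chebyshev polynomial of degree $O(\sqrt k\log(1/\epsilon))$ for the interval $[\nu_k,2\nu_{s_0}]$, normalized to equal $1$ at zero, is bounded by $\epsilon/2$ on this interval. Let the numbers $1/\tau_\ell$ be its roots together with $\nu_1,\dots,\nu_{s_0}$. Then $\prod_\ell(1-\tau_\ell\nu_s)$ vanishes for $s\le s_0$ and is at most $\epsilon/2$ in absolute value for $s>s_0$.

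The range of $T$ is that of $\Pi$. Hence $f^m$ is block-constant and $\|f^m-\Pi y\|_N\le\epsilon/2$. Finally $\tau_\ell\le4$, so the rules are $4m$-Lipschitz. \qed

\subsection{Proof of Theorem \ref{onestep}}

We first show that
\begin{equation}\label{conic}
\sigma^2\notin\operatorname{span}\{1,\ t,\ t^2,\ \sigma,\ t\sigma\}.
\end{equation}
If this fails, completing the square gives $(\sigma-\lambda)^2=P$ for an affine function $\lambda$ and a polynomial $P$. By \eqref{asym}, $P-(\sigma_+-\lambda)^2\to0$ as $t\to+\infty$. This polynomial therefore vanishes, and $\sigma-\lambda=\pm(\sigma_+-\lambda)$ at every point. If $\sigma_+=\lambda$, then $\sigma$ is affine. Otherwise $\sigma_+-\lambda$ has at most one zero, and by continuity the sign can change only there. In both cases $\sigma$ is of ReLU type, a contradiction.

Consider the vectors $(1,t,t^2,\sigma(t),t\sigma(t),\sigma(t)^2)\in\R^6$ for dyadic rational $t$. By \eqref{conic} and continuity, every linear functional that vanishes on them vanishes on $(0,0,0,0,0,1)$. This vector therefore lies in their span. So there are dyadic $t_1,\dots,t_6$ and real $\eta_1,\dots,\eta_6$ with
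\begin{equation}\label{six}
\sum_{s=1}^6\eta_s\big(1,\,t_s,\,t_s^2,\,\sigma(t_s),\,t_s\sigma(t_s),\,\sigma(t_s)^2\big)=(0,0,0,0,0,1).
\end{equation}

Let $R$ be a large integer. For $1\le k\le N$ and $1\le s\le6$, take the neuron with $\omega=RN$, $b=t_s-Rk$ and learning rate $\eta_s$. Its vector of values $\psi_{k,s}$ has entries $\sigma(R(j-k)+t_s)$. Define $p_k,p_k'\in\R^N$ to vanish at $j=k$, and to equal $\sigma_\pm(R(j-k))$ and the slope of $\sigma_\pm$, respectively, when $\pm(j-k)>0$. With $e_k$ the $k$th unit vector, \eqref{asym} gives
\[
\psi_{k,s}=\bar\psi_{k,s}+O(R^{-2}),\qquad \bar\psi_{k,s}=p_k+t_sp_k'+\sigma(t_s)e_k,\qquad|\bar\psi_{k,s}|\le CRN^{3/2},
\]
where the error is measured in the Euclidean norm. Expanding and using \eqref{six}, we get $\sum_s\eta_s\bar\psi_{k,s}\bar\psi_{k,s}^T=e_ke_k^T$. Hence
\[
\Big\|\sum_{k,s}\eta_s\psi_{k,s}\psi_{k,s}^T-I\Big\|\le CN^{5/2}/R .
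\]
One step from zero gives $f^1=\sum_{k,s}\eta_s\psi_{k,s}\psi_{k,s}^Ty$, so $R=\lceil CN^{5/2}/\epsilon\rceil$ proves the first claim.

For labels in $\{-1,1\}$, the outer weights are at most $CRN^2$. Rounding them changes each output by at most $CRN^22^{-B}$. The inner weights are dyadic rationals of size at most $CRN$ with bounded denominators. The remaining claims follow when $B\ge C\log(N/\epsilon)$. \qed

\subsection{Proof of Theorem \ref{band}}

In this proof, constants may depend on $\theta$. Let $S$ be the lower shift matrix. Then $\Psi=(I-S)^{-2}$ and $M^{-1}=(I-S)^2(I-S^T)^2$, and all entries of $M$ lie in $[1,N^3]$.

\emph{Available operations.} We ignore rounding for the moment. Call a vector \emph{stored} if each neuron can compute its own entry from its gradient history. Starting from $a^0=0$, the vector $c=-g^0$ is stored. Sums of stored vectors and their products with diagonal matrices are stored. If $w$ is stored, one step with $a=w$ stores $Mw=g+c$.

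A rank one matrix $\alpha\beta^T$ can be applied to $w$ in two steps. First set $a_i=\beta_iw_i/M_{1i}$, so that neuron $1$ learns $\beta^Tw$. Then set $a=(\beta^Tw)e_1$, so that each neuron $i$ learns $M_{i1}\beta^Tw$ and hence $\alpha_i\beta^Tw$.

\emph{Shifting the frequency.} Let $J=\operatorname{diag}((-1)^i)$ and $X=16JMJ$. Then $X$ can be applied in one step, and $X^{-1}=\frac1{16}(I+S)^2(I+S^T)^2$.

Let $P$ be the cyclic shift, which differs from $S$ by rank one. The circulant $G=\frac1{16}(I+P)^2(I+P^T)^2$ differs from $X^{-1}$ by rank at most $4$. Its eigenvalue on the Fourier vector $(e^{\mathrm ij\xi})_j$, where $\xi\in\frac{2\pi}N\mathbb Z\cap(-\pi,\pi]$, is $\cos^4(\xi/2)$. Its pseudoinverse $T$ has eigenvalues $t(\xi)=\cos^{-4}(\xi/2)$ for $\xi\ne\pi$, and $t(\pi)=0$. Both $X$ and $T$ have norm at most $CN^4$. Moreover,
\[
X-T=X(I-GT)+X(G-X^{-1})T
\]
has rank at most $5$.

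\emph{Inverting $M$ on the band.} For $|\xi|\le\theta\pi$, the number $t=t(\xi)$ lies in a fixed interval $[1,t_\theta]$, and
\[
16\sin^4(\xi/2)=(t-1)^2\kappa(t),\qquad \kappa(t)=\frac{16}{t(1+\sqrt t\,)^2}.
\]
The function $\kappa$ is analytic for $\operatorname{Re}t>0$. Truncating its Taylor series at the midpoint of $[1,t_\theta]$ gives a polynomial $p$ of degree at most $d$, where $1\le d\le C\log(1/\epsilon)$, with $|p/\kappa-1|\le\epsilon$ on that interval. Its coefficients are at most $C^d$. Put $Q(t)=(t-1)^2p(t)$.

Let $F$ be the real symmetric circulant with eigenvalues $Q(t(\xi))/(16\sin^4(\xi/2))$ for $\xi\ne0$, and $p(1)/\kappa(1)$ for $\xi=0$. Then
\[
|Fu-u|\le\epsilon|u|\quad\text{for }u\in\mathcal T_\theta,\qquad (I-P)^2F(I-P^T)^2=Q(T).
\]
The matrix $W=\Psi^{-1}F\Psi^{-T}=(I-S)^2F(I-S^T)^2$ thus differs from $Q(T)$ by rank at most $4$. Since $X^k-T^k=\sum_{j<k}X^j(X-T)T^{k-1-j}$, the range of $Q(X)-Q(T)$ lies in the sum of the ranges of $X^j(X-T)$ for $0\le j<d+2$. Hence
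\[
W=Q(X)+W_0,\qquad\operatorname{rank}W_0\le5d+14 .
\]
Apply $Q(X)$ to $c$ through the powers of $X$, and apply $W_0$ to $c$ through its singular value decomposition. This stores $Wc$ in $O(d)$ steps. The last step sets $a=Wc$, and the output is $\Psi W\Psi^Ty=Fy$.

\emph{Rounding.} The matrices $F$, $W$, $W_0$ and $X^k$ for $k\le d+2$ have norm at most $N^{Cd}$, and so do all exact weight vectors above. Now round the labels and every weight vector to $\F_B$. The procedure is linear, so each rounding error reaches later weights and the output through a matrix of norm at most $N^{Cd}$. For $B\ge C\log(1/\epsilon)\log N$, induction over the steps shows that no weight leaves $[-2^B,2^B]$, and that $|f^m-Fu|\le N^{Cd}2^{-B}\le\epsilon$. \qed

\subsection{Proof of Theorem \ref{noise}}

Let $\Sigma_+$ be the strictly upper triangular part of $\Sigma$ plus half of its diagonal. By repeated bisection of the index set, the strictly upper triangular part is a sum of $\lceil\log_2N\rceil$ matrices, each made of submatrices of $\Sigma$ in disjoint rows and columns. Hence $\|\Sigma_+\|\le\log_2(4N)\|\Sigma\|$. Put $\gamma^2=\|\Sigma_+\|^2\|\Sigma^{-1}\|$. In place of \eqref{decomp}, we use
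\begin{equation}\label{gdecomp}
u=\Sigma_+\Sigma^{-1}u+\Sigma_+^T\Sigma^{-1}u .
\end{equation}

Write $\Sigma=\Gamma\Gamma^T$ with $\Gamma$ lower triangular. Then $\zeta=\Gamma^{-1}u$ is a standard Gaussian vector, and $u_1,\dots,u_{k-1}$ are functions of $\zeta_1,\dots,\zeta_{k-1}$. The first term of \eqref{gdecomp} equals $A\zeta$, where $A=\Sigma_+\Gamma^{-T}$ is upper triangular and $\|A\|\le\gamma$.

Let $\phi$ be a forward predictor, evaluated at $y=[u]$. The entry $(A^T\phi)_k=\sum_{j\le k}A_{jk}\phi_j$ depends only on $\zeta_1,\dots,\zeta_{k-1}$. Conditioning successively, we get for every $\lambda>0$
\[
\E\exp\Big(\lambda\langle\phi,A\zeta\rangle-\frac{\lambda^2}2|A^T\phi|^2\Big)=1 .
\]
By Lemma \ref{predictor}, $f^m$ always equals the value of one of at most $e^h$ such predictors. Inequality \eqref{max} with $\lambda=1/(2\gamma^2)$ gives
\[
\E\langle f^m,\Sigma_+\Sigma^{-1}u\rangle\le2\gamma^2h+\tfrac14\E|f^m|^2 .
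\]
Reversing the order of the indices makes $\Sigma_+^T$ upper triangular. The backward predictors therefore give the same bound for the second term of \eqref{gdecomp}. Adding the two bounds,
\[
\E|f^m-u|^2=\E|u|^2-2\E\langle f^m,u\rangle+\E|f^m|^2\ge\E|u|^2-8\gamma^2h .
\]
It remains to divide by $N$ and insert $h=CmB$. \qed

\subsection{Proof of Theorem \ref{moving}}

We may assume $s<N$, since otherwise the bound is trivial. By \eqref{final}, it suffices to prove Lemma \ref{predictor} for type (F) in this setting with $h=C(m+s)B$. As before, we treat forward predictors.

Add to the transcript the set of crossed indices and their labels. This multiplies the number of transcripts by at most $(2N+1)^s$. Let $j_-$ and $j_+$ be the smallest and largest uncrossed indices, and call the indices outside $[j_-,j_+]$ \emph{outer}. The crossed set and the initialization divide the neurons into two classes.
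\begin{itemize}
\item A \emph{passive} neuron uses the same branch at all uncrossed points. Its preactivation is affine in $x$, so it uses that branch on all of $[j_-,j_+]$ at all times. Let both $\lambda_i^-$ and $\lambda_i^+$ be the affine function given by this branch and the current inner weights.
\item Every other neuron uses different branches at two consecutive uncrossed indices $k_i<k_i'$. At all times it uses the first branch for $j\le k_i$ and the second for $j\ge k_i'$. These branches define $\lambda_i^-$ and $\lambda_i^+$.
\end{itemize}
At each time, record both affine functions $F^\pm=\sum_ia_i\lambda_i^\pm$, the two moments and the message. All parameters lie in $\F_B$, so the earlier count gives at most $e^{C(m+s)B}$ transcripts.

Each partial derivative of the loss has the form $\sum_jr_j\chi(x_j)$, where $\chi$ is affine on each branch of the neuron concerned and is determined by its parameters. Subtracting one affine function, as in \eqref{out} and \eqref{grad}, gives the following rules, which we use to define the simulation.

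The derivatives of a passive neuron are computed from its parameters, the moments and the outer residuals. The outer outputs are computed from $F^\pm$ and the passive neurons. Since the outer labels are in the transcript, induction shows that the passive neurons are functions of the transcript alone.

The derivatives of any other neuron $i$ are computed from its parameters, the moments and the residuals $r_j$ with $j<k_i'$. Any other output $f_j$ is computed from $F^-$, the passive neurons and the remaining neurons $e$ with $k_e<j$.

The labels strictly between $k_i$ and $k_i'$ are in the transcript. Also, $k_e<j<k_i'$ implies $k_e\le k_i$, because $k_e$ is uncrossed. For a fixed transcript, induction over the steps therefore shows that neuron $i$ depends only on $y_1,\dots,y_{k_i}$, and that $f_j$ depends only on $y_1,\dots,y_{j-1}$. The simulated output is thus a forward predictor, and it equals $f^m$ for the true transcript. \qed

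\end{document}
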